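# Exact Minimum Sum Completion Time in Symmetric Weak Gaussian Interference Channel with INR ≥ 2√SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completion time of a user is the normalized number of channel uses it needs to deliver a fixed load. For the two-user Gaussian interference channel (GIC) in the weak regime, Liu and Erkip gave inner and outer bounds on the completion time region. This paper determines exactly how far the sum completion time can be reduced in the symmetric channel with cross gain $a<1$ and per symbol power $P$, provided $a^4P\ge4$. For every pair of loads, it is optimal among all codes to serve the smaller load at single-user capacity while the other user sends at Costa's corner rate. The condition has the right order: as $P\to\infty$, this schedule is optimal if $a^4P\ge\ln2+o(1)$ and strictly suboptimal if $a^4P\le e/4-o(1)$. The two constants differ by 2%. Under explicit conditions, the solution extends to asymmetric channels and weighted sums.

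## I. Introduction

A capacity region describes users who always have data to send. When each user has a finite load, the one who finishes first stops interfering, and the order of service becomes part of the design. Liu and Erkip [1], [2] captured this through the *completion time region* (CTR). They minimized the weighted sum completion time for the Gaussian multi-access and broadcast channels. For GIC in the weak regime, they obtained inner and outer bounds on the CTR from the Etkin-Tse-Wang (ETW) bounds [3], and the minimum was left undetermined.

As an example, let two identical links each carry one file. The links can take turns, or they can run concurrently with rate splitting. Concurrent operation can raise the sum rate by a constant factor at high SNR, but it delays the first completion. When the interference-to-noise ratio (INR) lies between $\sqrt{\mathrm{SNR}}$ and SNR, these effects cancel to first order. The choice is then decided by terms that a one-bit approximation of capacity cannot resolve.

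Our main contribution is a lower bound that settles this choice. Consider the symmetric weak GIC with $\mathrm{SNR}=P$, $\mathrm{INR}=a^2P$, per symbol power constraints and loads $\tau_1\le\tau_2$. If $a^4P\ge4$, we prove that the completion times satisfy

$$
\min\,(d_1+d_2)=\frac{2\tau_1+\tau_2}{C}-\frac{c\,\tau_1}{C^2},\tag{1}
$$

where $C=\frac12\ln(1+P)$ and $c=\frac12\ln\big(1+\frac{a^2P}{1+P}\big)$. The first term is the cost of taking turns, and the second is all that coding can save. In the same range, the achievable region of [1] is strictly worse than taking turns. We also show that at high SNR, (1) holds for $\mathrm{INR}\ge0.833\sqrt{\mathrm{SNR}}$ and fails for $\mathrm{INR}\le0.824\sqrt{\mathrm{SNR}}$. These limits are less than 0.05 dB apart.

The converse needs a supporting line $\lambda r_1+r_2\le\lambda C+c$ of the capacity region, passing exactly through the corner $(C,c)$, with $\lambda\le2-c/C$. The closest earlier results are the following.

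- The corner was proposed by Costa [4] and established by Polyanskiy and Wu [5]. Their bound has a square-root dependence on $C-r_1$, so it gives no finite $\lambda$.
- Sason [6] showed that the ETW bound on $2r_1+r_2$ passes close to the corner when $a^4P\gg1$. It always misses the corner by a positive amount.
- Gohari and Nair [7] obtained a finite $\lambda$ for the one-sided channel, which also bounds the two-sided channel and can serve when $a$ is close to one. However, superposition coding shows that the one-sided channel requires $\lambda>1/a^2$. This route is therefore closed for $a^2\le1/2$.

Our line uses both interference links, and applies for cross gains as small as $a^2=2/\sqrt P$. It makes no Gaussian assumption on the inputs. Such an assumption would be unsafe in view of the recently reported counterexample to the optimality of Gaussian Han-Kobayashi coding [8]. On the scheduling side, sum completion time was studied for the multi-access channel in [9], and completion times under treating interference as noise were studied in [10].

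Section II gives the model and the candidate schedules. Section III derives the supporting lines. Section IV applies them to completion time, and Section V concludes.

*Notation*: Information is measured in nats. We write $\gamma(x)=\frac12\ln(1+x)$, $[x]^+=\max\{x,0\}$ and $\kappa(x)=4x/(1+x)^2$. Differential entropy is denoted by $h$.

## II. Problem Formulation

We recall the model of [1] in Section II.A and describe two schedules in Section II.B.

### A. Channel and Completion Time

The channel is

$$
Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,
$$

where the noises are i.i.d. $\mathcal N(0,1)$ and every transmitted symbol satisfies $E[X_i^2]\le P_i$. We assume weak interference throughout, i.e. $0<a,b<1$. The channel is *symmetric* if $a=b$ and $P_1=P_2=P$.

The users have independent uniform messages $W_i$ of $m\tau_i$ nats, where $\tau_i>0$. User $i$ transmits during the first $n_i$ channel uses and is silent afterwards. Receiver $i$ decodes from its first $n_i$ outputs.

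**Definition 1.** The pair $(d_1,d_2)$ is *achievable* if some sequence of codes has $n_i/m\to d_i$ and vanishing error probability as $m\to\infty$. The CTR $\mathcal D^*$ is the closure of the set of achievable pairs.

### B. Priority Schedules

Define

$$
C_i=\gamma(P_i),\quad t_i=\frac{\tau_i}{C_i},\quad c_1=\gamma\Big(\frac{a^2P_1}{1+P_2}\Big),\quad c_2=\gamma\Big(\frac{b^2P_2}{1+P_1}\Big).
$$

Let $(r_1,r_2)$ be an achievable rate pair with $r_1>0$. As in [1], we may use it until user 1 finishes and then let user 2 send any remainder at rate $C_2$. Hence

$$
\Big(\frac{\tau_1}{r_1},\ \frac{\tau_1}{r_1}+\frac{[\tau_2-r_2\tau_1/r_1]^+}{C_2}\Big)\in\mathcal D^*.\tag{2}
$$

The corner $(C_1,c_2)$ is achievable with Gaussian codebooks. Both receivers decode user 2 while treating user 1 as noise, which is possible because $c_2\le\gamma(P_2/(1+a^2P_1))$. Receiver 1 then cancels user 2. This corner and its counterpart $(c_1,C_2)$ give the *priority points*

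$$
\mathbf d^{(1)}=\Big(t_1,\ t_1+\frac{[\tau_2-c_2t_1]^+}{C_2}\Big),\qquad
\mathbf d^{(2)}=\Big(t_2+\frac{[\tau_1-c_1t_2]^+}{C_1},\ t_2\Big).
$$

## III. Supporting Lines at the Corner Points

Section III.A states an entropy inequality, and Section III.B uses it to bound weighted sums of rates. In this section and in Appendices A and B, signals are vectors in $\mathbb R^n$, with $n$ arbitrary.

### A. An Entropy Inequality

The next lemma bounds the entropy that a signal can add to arbitrary independent interference. The bound involves only the mutual information of that signal over a Gaussian channel.

**Lemma 1.** Let $X,V,Z$ be independent, with $Z$ standard Gaussian, $E\|X\|^2<\infty$ and $E\|V\|^2\le nQ$ for some $Q\ge1$. Then

$$
h(X+V+Z)-h(Z)\le n\gamma(Q)+I\big(X;\sqrt{\kappa(Q)}\,X+Z\big).
$$

*Proof:* See Appendix A. ∎

**Remark 1.** The proof compares two expressions in the pairwise differences of $X$. Upper and lower bounds of this kind appear in Haussler and Opper [11] and Kolchinsky and Tracey [12]. Here the upper bound is applied to a non-Gaussian channel and the lower bound to a Gaussian one, whose SNR is chosen to make the two expressions coincide.

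### B. Admissible Slopes

**Definition 2.** A number $\lambda>0$ is *admissible for user 1* if, for every $n$ and all independent inputs with $E\|X_i\|^2\le nP_i$,

$$
\lambda I(X_1;Y_1)+I(X_2;Y_2)\le n(\lambda C_1+c_2).\tag{3}
$$

Admissibility for user 2 is defined by exchanging the users.

**Theorem 1.** Let $Q=a^2P_1$.

1. If $Q>1$ and $\kappa(Q)\le b^2$, then the following is admissible for user 1:
$$
\lambda=1+\frac{(1-b^2)(Q+a^2)(Q+1)}{(Q-1)^2}.\tag{4}
$$

2. Let $s_1=4b^2P_1(1+Q)/(1+P_1)^2$ and $\xi=(b^2-s_1)(1+Q)$. If $(1-2a^2)P_1\ge1$ and $\xi\ge\ln2$, then the following is admissible for user 1:
$$
\lambda=1+\frac1{1+\zeta},\qquad \zeta=\Big(1-\frac1{e^\xi-1}\Big)\frac{b^2-s_1}{1-b^2}.\tag{5}
$$

The same statements hold for user 2 after exchanging $(a,P_1)$ with $(b,P_2)$.

*Proof:* Let $Z$ be an independent standard Gaussian vector, and put

$$
r_i=\tfrac1nI(X_i;Y_i),\quad H_i=\tfrac1n[h(Y_i)-h(Z)],\quad F_i(s)=\tfrac1nI(X_i;\sqrt sX_i+Z).
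$$

By the I-MMSE relation [13], $2nF_i'(s)$ is the minimum mean square error of estimating $X_i$ from $\sqrt sX_i+Z$. This error is non-increasing in $s$, so $F_i$ is concave. Since the inputs are independent,

$$
r_1=H_1-F_2(b^2),\qquad r_2=H_2-F_1(a^2),\qquad r_i\le F_i(1).\tag{6}
$$

Define two deficits of user 1, one in its rate and one in the entropy of the interference it causes:

$$
\delta=C_1-r_1,\qquad \delta'=\gamma(Q)-F_1(a^2).
$$

Then (3) reads $r_2\le c_2+\lambda\delta$. The power constraints give $H_1\le\gamma(P_1+b^2P_2)=C_1+c_2$, so

$$
F_2(b^2)\le c_2+\delta.\tag{7}
$$

It therefore suffices to prove

$$
r_2-F_2(b^2)\le(\lambda-1)\delta.\tag{8}
$$

We do this here for part 1, and in Appendix B for part 2.

Let $s_0=\kappa(Q)$. Lemma 1 with $X=X_2$ and $V=aX_1$ gives $H_2\le\gamma(Q)+F_2(s_0)$. By (6),

$$
F_2(s_0)\ge r_2-\delta',\qquad F_2(1)\ge r_2.
$$

Write $b^2=\theta s_0+(1-\theta)$, where $\theta=(1-b^2)/(1-s_0)\in(0,1]$. Concavity yields

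$$
F_2(b^2)\ge r_2-\theta\delta'.\tag{9}
$$

Next, $aX_1+Z$ has the same law as $a(X_1+Z)+\sqrt{1-a^2}\,Z'$, where $Z'$ is another independent standard Gaussian vector. The entropy power inequality and (6) give

$$
e^{2F_1(a^2)}\ge a^2e^{2r_1}+1-a^2.
$$

Divide by $1+Q$ and set $\eta=(Q+a^2)/(Q+1)\in(0,1)$. By convexity of the exponential,

$$
e^{-2\delta'}\ge\eta e^{-2\delta}+1-\eta\ge e^{-2\eta\delta}.
$$

Thus $\delta'\le\eta\delta$, and (9) gives (8) with $\lambda=1+\theta\eta$. Since $1-s_0=(Q-1)^2/(Q+1)^2$, this is (4). ∎

**Corollary 1.** Under the conditions of part 1, the maximum of $2r_1+r_2$ over the capacity region is exactly $2C_1+c_2$.

*Proof:* We have $\lambda=1+\theta\eta<2$. Add $(2-\lambda)I(X_1;Y_1)\le n(2-\lambda)C_1$ to (3) and apply Fano's inequality. The corner attains the bound. ∎

**Remark 2.** The ETW bound on this maximum is larger by $\gamma\big(P_2/[(1+a^2P_1)(1+b^2P_2)]\big)$; see [6, eq. (14)]. Corollary 1 removes that term. The sum completion time requires the further step to a slope below 2.

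## IV. Minimum Weighted Sum Completion Time

Section IV.A converts admissible slopes into lower bounds on completion time. Section IV.B proves (1) and compares it with the bounds of [1]. Section IV.C examines where (1) stops being true.

### A. General Weak Interference

The link between weights and tangents of a rate region comes from [1], where it is used for the broadcast channel and the ETW region. We apply it directly to arbitrary codes.

**Theorem 2.** Let $\lambda_i$ be admissible for user $i$, and put $A_1=\lambda_1C_1+c_2$ and $A_2=\lambda_2C_2+c_1$. Let $w\in[0,1]$ and $\bar w=1-w$ satisfy

$$
\bar wA_1\le C_2,\qquad wA_2\le C_1.\tag{10}
$$

Then, for all loads, the minimum of $wd_1+\bar wd_2$ over $\mathcal D^*$ is attained at $\mathbf d^{(1)}$ or $\mathbf d^{(2)}$.

*Proof:* Consider codes achieving $(d_1,d_2)$, and suppose $n_1\le n_2$ along a subsequence. User 1 is silent after time $n_1$, so each later output of receiver 2 adds at most $C_2$ to its information about $W_2$. Fano's inequality gives

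$$
\begin{aligned}
m\tau_1&\le I(X_1^{n_1};Y_1^{n_1})+o(m),\\
m\tau_2&\le I(X_2^{n_1};Y_2^{n_1})+(n_2-n_1)C_2+o(m),
\end{aligned}
$$

where the superscript denotes the first $n_1$ symbols. The first line implies $d_1\ge t_1$. Because power is constrained per symbol, (3) applies to these $n_1$ symbols. Hence

$$
\lambda_1\tau_1+\tau_2\le A_1d_1+C_2(d_2-d_1).
$$

Substitute $\lambda_1\tau_1=(A_1-c_2)t_1$. Since $t_1\le d_1\le d_2$, we obtain

$$
A_1(d_1-t_1)+C_2(d_2-d_1)\ge[\tau_2-c_2t_1]^+.
$$

By (10),

$$
\begin{aligned}
wd_1+\bar wd_2&=t_1+(d_1-t_1)+\bar w(d_2-d_1)\\
&\ge t_1+\frac{\bar w}{C_2}\big[A_1(d_1-t_1)+C_2(d_2-d_1)\big]\\
&\ge t_1+\frac{\bar w}{C_2}[\tau_2-c_2t_1]^+.
\end{aligned}
$$

The last expression is the cost of $\mathbf d^{(1)}$. If instead $n_2\le n_1$ along a subsequence, the same argument gives the cost of $\mathbf d^{(2)}$. The resulting bound extends to the closure, and both priority points belong to $\mathcal D^*$. ∎

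### B. Equal Powers

Let $P_1=P_2=P$ and $C=\gamma(P)$. For $w=1/2$, condition (10) becomes

$$
2-\lambda_1\ge c_2/C,\qquad 2-\lambda_2\ge c_1/C.\tag{11}
$$

To verify it we use $\ln(1+x)\le x$, which gives

$$
\frac{c_2}{C}\le\frac{b^2}{\ln(1+P)}.\tag{12}
$$

For a symmetric channel we write $c=c_1=c_2$.

**Theorem 3.** Consider a weak GIC with $P_1=P_2=P$.

1. If $a=b$ and $a^4P\ge4$, then (1) holds for all loads $\tau_1\le\tau_2$, and $\mathbf d^{(1)}$ attains the minimum.
2. If $a^2b^2P\ge8$, with $a$ and $b$ not necessarily equal, then for all loads a priority point minimizes $d_1+d_2$.

*Proof:* Put $g=b^2$. In both parts $Q=a^2P\ge4/g$, so $Q>1$ and $\kappa(Q)\le4/Q\le g$. We take $\lambda_1$ from (4). With $a^2$ and $b^2$ held fixed, that expression decreases in $Q>1$.

For part 1, substituting $Q=4/g$ and $a^2=g$ gives

$$
2-\lambda_1\ge1-\frac{(1-g)(4+g^2)(4+g)}{(4-g)^2}
=\frac{g(4+g+3g^2+g^3)}{(4-g)^2}\ge\frac g{4-3g}.
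$$

The last step follows from the identity

$$
(4-3g)(4+g+3g^2+g^3)-(4-g)^2=g^2(1-g)(8+3g).
$$

Also $P\ge4/g^2$. Applying $\ln y\ge1-1/y$ at $y=2/(eg)$, we get

$$
\ln(1+P)>2\ln(2/g)\ge4-eg>4-3g.
$$

Together with (12), this proves (11), so Theorem 2 applies.

The sum of the coordinates of $\mathbf d^{(i)}$ is at least

$$
\frac{\tau_1+\tau_2}{C}+\Big(1-\frac cC\Big)\frac{\tau_i}{C}.
$$

Equality holds for $i=1$ because $\tau_2\ge\tau_1>ct_1$. Hence $\mathbf d^{(1)}$ is optimal, and its cost is (1).

For part 2, use $Q\ge8/g$ and $a^2<1$ in (4):

$$
2-\lambda_1\ge1-\frac{(1-g)(8+g)^2}{(8-g)^2}=\frac{g(32+16g+g^2)}{(8-g)^2}>\frac g2.
$$

Since $\ln(1+P)>\ln9>2$, (12) gives the first condition in (11). The second follows by exchanging the users. ∎

For equal loads, the sum completion time determines the solution for every weight.

**Corollary 2.** For a symmetric weak GIC with $a^4P\ge4$ and $\tau_1=\tau_2=\tau$, the convex hull of $\mathcal D^*$ is

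$$
\Big\{(d_1,d_2):\ d_1\ge\frac\tau C,\quad d_2\ge\frac\tau C,\quad d_1+d_2\ge\Big(3-\frac cC\Big)\frac\tau C\Big\}.
$$

In particular, a priority point is optimal for every $w\in[0,1]$.

*Proof:* By Theorem 3 and the single-user bounds, this convex set contains $\mathcal D^*$. Its two vertices are the priority points. Codewords can be padded with zeros, so $\mathcal D^*$ contains the quadrant above each vertex. The set is the convex hull of these two quadrants. ∎

Taking turns costs $(2\tau_1+\tau_2)/C$. Whenever (1) holds, no code improves on this by a fraction larger than $c/(3C)$. The ETW scheme does not reach even the cost of taking turns.

**Proposition 1.** For a symmetric weak GIC with $a^4P\ge4$ and $\tau_1\le\tau_2$, every point of the ETW-based achievable CTR of [1] has $d_1+d_2>(2\tau_1+\tau_2)/C$.

*Proof:* Put $g=a^2$. For the real channel with $gP\ge1$, the ETW achievable region [3, Corollary 1] includes the constraint

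$$
2r_1+r_2\le\tfrac12\ln\frac{(1+P+gP)(1+gP+1/g)(2+1/g)}8,
$$

and the same bound on $r_1+2r_2$. The numerator is at most $1+P$ times

$$
(1+g)(1+2g)\Big(P+\frac{1+g}{g^2}\Big)\le6P+\frac5{g^2}+7\le\frac{29}4P+7<8(1+P).
$$

Thus $2r_1+r_2<2C$. If user 1 finishes first, the two-phase schedule has

$$
d_1+d_2\ge\frac{\tau_2}C+\frac{\tau_1}C\cdot\frac{2C-r_2}{r_1}>\frac{2\tau_1+\tau_2}C.
$$

If user 2 finishes first, the sum likewise exceeds $(\tau_1+2\tau_2)/C$. ∎

*Example:* Let $P=100$ and $a=b=0.5$, and let each load be one bit, i.e. $\tau_i=\ln2$. Then $a^4P=6.25$, and the minimum sum completion times are as follows.

| Bound or scheme | $d_1+d_2$ |
|---|---|
| ETW-based achievable region [1] | 0.999 |
| Taking turns | 0.901 |
| **Exact minimum (Theorem 3)** | **0.887** |
| ETW-based outer bound [1] | 0.869 |

### C. The Threshold at High SNR

The constant 4 in Theorem 3 is valid at every power. For large powers, the best constant lies between $e/4\approx0.680$ and $\ln2\approx0.693$.

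**Theorem 4.** For every $\epsilon\in(0,e/4)$ there is a $P_0$ such that the following hold for all symmetric weak GICs with $P\ge P_0$ and all loads $\tau_1\le\tau_2$.

1. If $a^4P\ge\ln2+\epsilon$, then (1) holds.
2. If $a^4P\le e/4-\epsilon$, then the minimum of $d_1+d_2$ is strictly smaller than the right side of (1).

*Proof:* Part 2 is proved in Appendix C. For part 1, put $g=a^2$. By Theorem 3 we may assume $g^2P\le4$, so $g\le2/\sqrt P$.

We use part 2 of Theorem 1. As $P\to\infty$, the ratio $s_1/g\le4(g+1/P)$ tends to zero uniformly in $g$. For large $P$ we therefore have $g\le1/2$, $(1-2g)P\ge1$, $s_1\le g/2$ and

$$
\xi\ge(1-s_1/g)\,g^2P\ge\ln2+\epsilon/2.
$$

Let $\epsilon'=1-1/(2e^{\epsilon/2}-1)>0$. Then $\epsilon'g/2\le\zeta\le1$ in (5), and

$$
2-\lambda=\frac\zeta{1+\zeta}\ge\frac{\epsilon'g}4.
$$

By (12), condition (11) holds once $\ln(1+P)\ge4/\epsilon'$. Theorem 2 and the comparison of priority points in the proof of Theorem 3 give (1). ∎

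## V. Conclusions

We found the minimum sum completion time of the symmetric weak GIC under per symbol power constraints, for all loads, whenever $a^4P\ge4$. For equal loads this also gives the convex hull of the CTR. The optimal schedule needs no rate splitting, and the converse needs only one supporting line at each corner of the capacity region. At high SNR, the boundary of optimality of this schedule lies between $a^4P=e/4$ and $a^4P=\ln2$. We have not determined its exact location, the minimum below it, or the full CTR.

## Appendix A: Proof of Lemma 1

Centering $V$ preserves the entropy and does not increase the power, so assume $EV=0$. Put $\beta=1/(1+Q)\le1/2$ and $s=\kappa(Q)=4\beta(1-\beta)$. Let $X'$ be an independent copy of $X$, let $E'$ denote expectation over $X'$ only, and put $\Delta=X-X'$. For $U$ independent of $(X,X')$ with finite second moment, define

$$
\Phi(U)=-E\ln E'\exp\Big(-\frac\beta2\|\Delta\|^2-\beta\langle\Delta,U\rangle\Big).
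$$

This is finite. Indeed, the logarithm is at most $\beta\|U\|^2/2$, and by Jensen's inequality it is at least the $E'$-mean of the exponent. We prove

$$
h(X+V+Z)-h(Z)-n\gamma(Q)\le\Phi(V+Z)\le\Phi(Z)\le I(X;\sqrt sX+Z).
$$

*First inequality.* Let $U=V+Z$, and consider the density

$$
q(y)=(\beta/2\pi)^{n/2}E'e^{-\beta\|y-X'\|^2/2}.
$$

Non-negativity of relative entropy gives

$$
h(X+U)\le-E\ln q(X+U)=\frac n2\ln\frac{2\pi}\beta+\frac\beta2E\|U\|^2+\Phi(U).
$$

Since $\beta E\|U\|^2\le n$, the first two terms sum to at most $h(Z)+n\gamma(Q)$.

*Second inequality.* For fixed $X$ and $Z$, the function

$$
v\mapsto\ln E'\exp\Big(-\frac\beta2\|\Delta\|^2-\beta\langle\Delta,v+Z\rangle\Big)
$$

is convex. As $V$ is independent of $(X,Z)$ and has mean zero, Jensen's inequality gives $\Phi(V+Z)\le\Phi(Z)$.

*Third inequality.* Let $\nu\ge0$ satisfy $\nu^2=s/4-\beta^2=\beta(1-2\beta)$. With $Z'$ an independent standard Gaussian vector, $N=2(\beta Z+\nu Z')/\sqrt s$ is standard Gaussian. Put $T=\sqrt sX+N$ and $f(x,t)=e^{-\|t-\sqrt sx\|^2/4}$.

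For each $t$, the function $f(\cdot,t)/E'f(X',t)$ is a probability density with respect to the law of $X$. Comparing it with the true posterior gives

$$
\begin{aligned}
I(X;T)&\ge E\ln\frac{f(X,T)}{E'f(X',T)}\\
&=-E\ln E'\exp\Big(-\frac s4\|\Delta\|^2-\langle\Delta,\beta Z+\nu Z'\rangle\Big)\\
&\ge-E\ln E'\exp\Big(-\Big(\frac s4-\frac{\nu^2}2\Big)\|\Delta\|^2-\beta\langle\Delta,Z\rangle\Big).
\end{aligned}
$$

In the last step, Jensen's inequality moves the expectation over $Z'$ inside the logarithm. Finally $s/4-\nu^2/2=\beta/2$, so the last line equals $\Phi(Z)$. ∎

## Appendix B: Proof of Theorem 1, Part 2

We keep the notation of Section III.B. Since $\xi>0$, we have $s_1<b^2$. Put

$$
u=F_2(b^2)-F_2(s_1),\qquad\rho=r_2-F_2(b^2).
$$

We derive one inequality at each receiver and then combine them.

*Receiver 1.* Let $\bar a=\sqrt{1-a^2}$, and let $Z'$ be an independent standard Gaussian vector. Then $N=aZ_1+\bar aZ'$ and $\tilde Z=\bar aZ_1-aZ'$ are independent standard Gaussian vectors. Define

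$$
S=aX_1+N=a(X_1+Z_1)+\bar aZ'.
$$

Since $S-(X_1+Z_1)-Y_1$ is a Markov chain,

$$
I(S;Y_1)\le I(S;X_1+Z_1)=nF_1(a^2)-n\ln\bar a.\tag{13}
$$

Let $k=aP_1/(1+Q)$ and $V=\bar a(X_1-kS)$. Then

$$
E\|V\|^2\le nQ',\qquad Q'=\frac{(1-a^2)P_1}{1+Q}.
$$

The hypothesis $(1-2a^2)P_1\ge1$ says that $Q'\ge1$. Direct computation gives $\gamma(Q')=C_1-\gamma(Q)$ and $b^2\kappa(Q')/\bar a^2=s_1$.

From $Z_1=aN+\bar a\tilde Z$ we obtain

$$
Y_1-(a+\bar a^2k)S=\bar a\Big(\frac b{\bar a}X_2+V+\tilde Z\Big).
$$

The three vectors on the right are independent. Conditioning does not increase entropy, so Lemma 1 gives

$$
h(Y_1|S)\le n\ln\bar a+h(Z)+n\gamma(Q')+nF_2(s_1).\tag{14}
$$

Adding (13) and (14) yields $H_1\le C_1-\delta'+F_2(s_1)$. By (6),

$$
\delta\ge\delta'+u.\tag{15}
$$

*Receiver 2.* We use a genie signal as in [3], but at a range of SNRs. For $s>0$ let $G=\sqrt sX_2+Z''$, with $Z''$ an independent standard Gaussian vector. Data processing gives $I(G;Y_2)\le nF_2(s)$. Moreover,

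$$
E\big\|Y_2-E[X_2|G]\big\|^2\le n\big(1+Q+2F_2'(s)\big).
$$

Writing $h(Y_2)=I(G;Y_2)+h(Y_2|G)$, we get

$$
H_2\le F_2(s)+\gamma\big(Q+2F_2'(s)\big)\le F_2(s)+\gamma(Q)+\frac{F_2'(s)}{1+Q}.
$$

Let $\varphi(s)=r_2-\delta'-F_2(s)$. By (6), the last display says $\varphi'(s)+(1+Q)\varphi(s)\le0$. Hence $e^{(1+Q)s}\varphi(s)$ is non-increasing, and

$$
e^\xi\varphi(b^2)\le\varphi(s_1)=\varphi(b^2)+u.
$$

Since $\varphi(b^2)=\rho-\delta'$,

$$
\rho\le\delta'+\frac u{e^\xi-1}.\tag{16}
$$

*Combination.* Concavity of $F_2$ and $r_2\le F_2(1)$ imply

$$
\frac u{b^2-s_1}\ge\frac{F_2(1)-F_2(b^2)}{1-b^2}\ge\frac\rho{1-b^2}.
$$

As $e^\xi-1\ge1$, inequalities (15) and (16) give

$$
\delta\ge\rho+\Big(1-\frac1{e^\xi-1}\Big)u\ge(1+\zeta)\rho.
$$

This is (8) for the slope (5). ∎

## Appendix C: Proof of Theorem 4, Part 2

It suffices to find achievable rate pairs arbitrarily close to $(C,c)$ with

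$$
2r_1+r_2>2C+c.\tag{17}
$$

Indeed, a sufficiently close pair has $r_2<r_1\le C$. By (2) and $\tau_1\le\tau_2$, its sum completion time is

$$
\frac{\tau_2}C+\frac{\tau_1}C\cdot\frac{2C-r_2}{r_1}
<\frac{\tau_2}C+\frac{\tau_1}C\Big(2-\frac c{r_1}\Big)
\le\frac{\tau_2}C+\frac{\tau_1}C\Big(2-\frac cC\Big),
$$

and the last expression is the right side of (1).

We use a two-band scheme modeled on Costa's noiseberg scheme for the one-sided channel [14]. Let $L$ be a power of two. Both transmitters apply the normalized $L\times L$ Hadamard matrix to blocks of $L$ symbols, and both receivers invert it. This creates $L$ copies of the channel. With independent zero-mean inputs on the copies, each physical symbol has the average of their powers. The per symbol constraint therefore permits unequal power allocation across the copies.

One copy, a fraction $\alpha=1/L$ of the total, is the *side band*. The others form the *main band*. Put $g=a^2$, $x_0=e/4-\epsilon$ and $K=1+P+gP$. Fix $\mu\in(0,1)$ with $\mu<1-\ln(4x_0)$, and let $p=\mu P$.

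*Side band.* User 1 sends a Gaussian codeword of power $p$. User 2 superposes a private layer of power $1/g$ and a common layer of power $(K-2-p)/g$, which is positive for large $P$. Both receivers first decode the common layer at rate $\frac12\ln\frac K{2+p}$. This rate is supported at receiver 1, and also at receiver 2 because $g(1+gp+1/g)\le2+p$.

Each receiver then treats the remaining interference as noise. User 1 obtains rate $\gamma(p/2)$, and the private layer carries $\gamma(1/(g+g^2p))$. The value of $2r_1+r_2$ in this band is

$$
B=\tfrac12\ln\frac{K(2+p)}4+\gamma\Big(\frac1{g+g^2p}\Big).
$$

*Main band.* The remaining powers are

$$
P_1'=\frac{P-\alpha p}{1-\alpha},\qquad P_2'=\frac{P-\alpha(K-1-p)/g}{1-\alpha}.
$$

They are positive for small $\alpha$ and satisfy $1+P_1'+gP_2'=K$. We use the corner scheme of Section II.B with these powers. It gives $2r_1+r_2=\frac12\ln[K(1+P_1')]$.

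*Total.* As $\alpha\to0$ the overall rate pair tends to $(C,c)$. Its value of $2r_1+r_2$ is

$$
J(\alpha)=\frac{1-\alpha}2\ln[K(1+P_1')]+\alpha B,\qquad J(0)=2C+c.
$$

Differentiating, and then using $g^2P\le x_0$, we find

$$
\begin{aligned}
2J'(0)&=\frac{P-p}{1+P}+\ln\Big[\frac{2+p}{4(1+P)}\Big(1+\frac1{g+g^2p}\Big)\Big]\\
&\ge\frac{(1-\mu)P}{1+P}+\ln\frac{\mu P}{4(1+P)\big(\sqrt{x_0/P}+\mu x_0\big)}.
\end{aligned}
$$

The last line does not depend on $g$, and it tends to $1-\mu-\ln(4x_0)>0$ as $P\to\infty$. Hence $J'(0)>0$ for all $P$ above a threshold depending only on $\epsilon$. For each such channel, (17) holds for all sufficiently large $L$. ∎
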